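\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Sharp Threshold for Selecting Many Influentials\\ When Agents Can Hide Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select up to $k$ agents with large total progeny in a directed network when agents may hide out-edges in order to be selected. Zhao, Zhang and Zhao~\cite{zhao} treated $k\le 2$ in acyclic networks. We allow cycles, let $k$ grow, and find a sharp threshold. Consider the networks in which, for any two mutually reachable agents, at most $w$ others lie on all paths between them in both directions. On these networks, the best approximation ratio of a randomized incentive-compatible mechanism tends to $1$ if and only if $w=o(k)$. This covers all networks whose strongly connected components have diameter $o(k)$, however large the components are. Past the threshold, when $w/k\to\infty$ and $w\le k^{1.01}$, the best ratio tends to exactly $1/2$. With no bound on $w$, no such mechanism beats $1/2$ for any $k$. The positive results are asymptotic in $k$, and our mechanism takes time exponential in the maximum out-degree.
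\end{abstract}

\section{Introduction}
Suppose that a platform rewards its $k$ most influential users. It measures the influence of a user by her progeny, the number of users who follow her directly or through others. Following someone then helps a competitor, so a user may prefer to conceal whom she follows. A selection mechanism is incentive-compatible if concealment never raises her chance of being selected. The basic question is how much influence must be given up to obtain this property.

The existing work on progeny concerns acyclic networks and one or two winners. Babichenko, Dean and Tennenholtz~\cite{forests} obtained an approximation ratio of $1/\ln 16$ for one winner in forests, where agents may also add edges. Zhang, Zhang and Zhao~\cite{zhang} introduced the model in which edges can only be hidden, and obtained $1/2$ for one winner in directed acyclic graphs (DAGs). Zhao, Zhang and Zhao~\cite{zhao} raised this to $1/(1+\ln 2)$. For two winners they placed the optimal ratio between about $0.54$ and $23/27$, and they left larger $k$ open.

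Follower networks have many cycles, and platforms often reward many users. We therefore keep the edge-hiding model but allow any directed graph and any $k$. The relevant parameter turns out to be the \emph{bottleneck number} of the network: the largest number of agents that separate some mutually reachable pair in both directions. Let $\alpha(k,w)$ be the best ratio that a randomized incentive-compatible mechanism selecting at most $k$ agents can guarantee on networks with bottleneck number at most $w$. We prove the following.
\begin{itemize}
\item As $k\to\infty$, $\alpha(k,w)\to1$ if and only if $w=o(k)$. Thus incentive compatibility is asymptotically free on networks whose strongly connected components have diameter $o(k)$, and this diameter bound cannot be relaxed. The guarantee does not depend on the number of agents.
\item For all $k$ and $w$, we have $\alpha(k,w)\le \frac12+\frac{k}{2(w+2)}$. So the ratios obtained in~\cite{zhao} cannot be extended to all networks. The constant $1/2$ is exact just past the threshold: $\alpha(k,w)\to1/2$ when $w/k\to\infty$ and $w\le k^{1.01}$.
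\item For $w=0$, which includes DAGs, the loss $1-\alpha(k,0)$ is $O(k^{-1/216})$. A loss of $\Omega(k^{-1/4})$ is unavoidable even on DAGs.
\end{itemize}
One mechanism, with two settings of its parameters, gives both positive results. It is incentive-compatible on every network, and the bound $w$ is needed only for its ratio. Its constants are very large, so it does not improve the known bounds for small $k$.

\subsection{Other Related Work}
When influence is measured by in-degree, the problem is known as impartial selection~\cite{alon,holzman}. The closest result to ours is due to Alon, Fischer, Procaccia and Tennenholtz~\cite{alon}, whose random partition mechanism has ratio $1-O(k^{-1/3})$ on all networks. Our upper bounds show that progeny behaves differently: the convergence is slower on DAGs and fails on general networks. Fischer and Klimm~\cite{fischer} found the optimal ratio $1/2$ for one winner. Bjelde, Fischer and Klimm~\cite{bjelde} showed the benefit of sometimes selecting fewer than $k$ agents, and Cembrano et al.~\cite{cembrano} studied additive guarantees. A measure of influence based on random walks was considered in~\cite{diffusion}.

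Several of our tools come from elsewhere. Granting an agent whatever she could obtain by hiding edges is the idea behind the influential sets of~\cite{zhang,zhao}. Dominator trees are standard in the analysis of flow graphs~\cite{lengauer}, and soft thresholds with a polynomial ramp resemble the entmax map~\cite{peters}. Our upper bounds average over symmetric instances, as is usual in impartial selection~\cite{holzman,fischer}, and one of them counts doubly rooted trees as in Joyal's proof of Cayley's formula~\cite{joyal}.

\section{Preliminaries}
A \emph{network} is a directed graph $G=(N,E)$, where $(i,j)\in E$ means that agent $i$ follows agent $j$. Let $P(i,G)$ be the set of agents with a path to $i$, including $i$. The \emph{progeny} of $i$ is $p_i(G)=|P(i,G)|$, and $\OPT(G)$ is the largest total progeny of at most $k$ agents. A \emph{$j$-report} of $G$ is a network obtained by deleting any set of out-edges of $j$, possibly none.

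\begin{definition}
A \emph{$k$-selection mechanism} assigns to every network $G$ probabilities $x_i(G)\in[0,1]$ with $\sum_i x_i(G)\le k$. It is \emph{incentive-compatible} (IC) if $x_j(G)\ge x_j(H)$ whenever $H$ is a $j$-report of $G$. It is \emph{$\alpha$-optimal} on a class of networks if $\sum_i x_i(G)p_i(G)\ge\alpha\,\OPT(G)$ for every $G$ in the class.
\end{definition}

Such probabilities are always the marginals of a lottery over sets of at most $k$ agents. To see this, use systematic sampling: place half-open intervals of lengths $x_i$ end to end, and select those that meet a uniformly shifted copy of the integers.

\begin{definition}
Let $u\neq v$ be agents who can reach each other. An agent $j\notin\{u,v\}$ is a \emph{bottleneck} of this pair if she lies on every path from $u$ to $v$ and on every path from $v$ to $u$. The \emph{bottleneck number} $w(G)$ is the largest number of bottlenecks of such a pair, or $0$ if there is no such pair. We write $\alpha(k,w)$ for the supremum of all $\alpha$ such that some IC $k$-selection mechanism is $\alpha$-optimal on $\{G: w(G)\le w\}$.
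\end{definition}

Every DAG has $w(G)=0$. If all strongly connected components have diameter at most $w+1$, then $w(G)\le w$, because the bottlenecks of a pair lie inside a shortest path.

\begin{observation}\label{ob:report}
If $H$ is a $j$-report of $G$, then $p_j(H)=p_j(G)$, and $p_b(G)-p_j(G)\le p_b(H)\le p_b(G)$ for every agent $b$.
\end{observation}

Indeed, a simple path to $j$ uses no out-edge of $j$, and every path that is destroyed starts in $P(j,G)$.

Fix an agent $s$, called the \emph{source}. An agent $a$ \emph{dominates} an agent $b$ reachable from $s$ if every path from $s$ to $b$ contains $a$. Domination is the ancestor relation of a tree $T_s(G)$ rooted at $s$, the \emph{dominator tree}~\cite{lengauer}. Throughout, every node counts as its own ancestor and descendant. Let $D_s(a,G)$ be the set of agents dominated by $a$. All of them are reachable from $a$, so their progeny is at least $p_a(G)$.

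The \emph{chain} from $s$ to $b$ is the path from $s$ to $b$ in $T_s(G)$. Every simple path from $s$ to $b$ in $G$ visits the chain agents in this order. Hence a chain agent can reach a later one while avoiding all chain agents outside the interval between them, and she cannot avoid any chain agent inside it.

For a $j$-report $H$ of $G$, we say that $j$ \emph{cuts $s$ from $b$} if $s\in P(b,G)\setminus P(b,H)$.

\begin{observation}\label{ob:cut}
Suppose that $j$ cuts $s$ from $b$ in $H$. Then $j$ lies on the chain from $s$ to $b$ in $G$ and has a successor $j'$ on it. The chain from $s$ to $j$ is the same in $G$ and $H$. Moreover, the set $\Lambda$ of agents reachable from $s$ in $G$ but not in $H$ satisfies
\[
D_s(j',G)\subseteq\Lambda\subseteq D_s(j,G),\qquad D_s(a,H)=D_s(a,G)\setminus\Lambda\quad\text{for every dominator $a$ of $j$.}
\]
\end{observation}

\begin{proof}
Paths that avoid $j$ survive in $H$, so $b\in\Lambda\subseteq D_s(j,G)$. Simple paths to $j$ also survive, so $j\ne b$ and the chain to $j$ is unchanged. Since $j'$ reaches $b$ while avoiding $j$, she is unreachable from $s$ in $H$, and so is everyone she dominates in $G$. Finally, a path from $s$ that avoids $a$ also avoids $j$ and therefore survives. So for agents outside $\Lambda$, domination by $a$ is the same in both networks.
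\end{proof}

\section{Limitation of Incentive-Compatible Selection}
Our upper bounds use networks in which many agents can each, by hiding edges, become an unrecognizable member of a leading set. The networks are built from random \emph{gadgets}. A gadget has one or more \emph{entries} and one \emph{exit}. An outside agent \emph{follows the gadget} by following all its entries, and only the exit has edges that leave the gadget. Each gadget comes with certain deviations, called \emph{splits}, and each split has an \emph{active set}.
\begin{itemize}
\item The \emph{group gadget} has $k$ agents and no internal edges. All agents are entries, and the exit is uniformly random. In its only split the exit hides all her out-edges, and the whole group is active.
\item The \emph{tree gadget} is a uniformly random labeled tree on $2k$ agents, with one entry and one exit chosen uniformly and independently. Edges point away from the entry. A split hides one edge of the path from the entry to the exit, provided that the part of the tree containing the entry keeps at least $k$ agents. That part is active.
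\end{itemize}

\begin{lemma}\label{lem:gadget}
Fix an IC mechanism and everything outside one gadget, and let $\xi\ge0$. Suppose that after every possible split, at least $\xi k$ active agents are selected in expectation. Then, averaged over the gadget, at least $q\xi$ of its agents are selected in expectation when nobody hides an edge. Here $q=1$ for the group gadget and $q=\Omega(\sqrt k)$ for the tree gadget.
\end{lemma}

\begin{proof}
Different splits of a gadget are made by different agents. By IC, it suffices to bound the expected sum, over the splits, of the probability that the splitting agent receives after her split.

In the group gadget, the reported network does not depend on who the exit is. So she receives at least $\xi$ on average.

For the tree gadget, put $m=2k$. By Cayley's formula there are $m^m$ equally likely gadgets. A report with $a$ active agents consists of a rooted tree on these agents and a rooted tree with an exit on the others. There are $\binom ma a^{a-1}(m-a)^{m-a}$ such reports. Each arises from exactly one gadget for each choice of the splitting agent in the active set. The expected sum is therefore at least
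\[
\sum_{a=k}^{2k-1}\binom ma\frac{a^{a}(m-a)^{m-a}}{m^m}\cdot\frac{\xi k}{a}.
\]
By Stirling's formula, each term is $\xi\cdot\Theta\big(\sqrt{m/(a(m-a))}\big)=\Omega(\xi/\sqrt k)$.
\end{proof}

A \emph{row} of length $h$ is a sequence of $h$ independent gadgets in which the exit of each gadget follows the adjacent gadgets. A \emph{leaf} is an agent with no followers. In the two proofs below, the number of non-leaves stays fixed as $M\to\infty$. So, up to $O(1)$, the progeny of an agent is the number of leaves that reach her.

\begin{theorem}\label{thm:half}
For all $k\ge1$ and $w\ge0$, we have $\alpha(k,w)\le\frac12+\frac{k}{2(w+2)}$. In particular, no IC $k$-selection mechanism is $\alpha$-optimal on all networks with $\alpha>1/2$.
\end{theorem}

\begin{proof}
Take a row of $w+2$ group gadgets. Let $M$ leaves follow the first group and $M$ other leaves follow the last. The only nontrivial strongly connected component is the two-way path formed by the exits. So the bottleneck number is at most $w$, both before and after a split.

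After a split, the $k$ active agents are reached by all $2M$ leaves, and every other agent by at most $M$. An $\alpha$-optimal mechanism with $\alpha>1/2$ must then select at least $(2\alpha-1-o(1))k$ active agents in expectation. Summing Lemma~\ref{lem:gadget} over the gadgets and letting $M\to\infty$ gives $(w+2)(2\alpha-1)\le k$.
\end{proof}

Stacking several rows gives a bound that also applies when $w$ is small.

\begin{theorem}\label{thm:loss}
For $0\le w\le k$, we have $1-\alpha(k,w)=\Omega\big(\sqrt{w/k}+k^{-1/4}\big)$. The loss $\Omega(k^{-1/4})$ is unavoidable even on DAGs.
\end{theorem}

\begin{proof}
Consider an IC mechanism that is $(1-\eta)$-optimal, where $0<\eta\le1/10$. Put $R=\lfloor1/(10\eta)\rfloor\ge1/(20\eta)$. Take $R$ independent rows of length $h$. We use either group gadgets with $h=w+2$ or tree gadgets with $h=1$.

The first gadget of row $1$ is followed by $4RM$ leaves, and the last gadget of each row is followed by $M$ further leaves. The last exit of each row follows the first gadget of the next row. The last exit of row $R$ instead follows $k$ new \emph{top} agents, who are all followed by another $3RM$ leaves. With group gadgets the bottleneck number is at most $w$, before and after any split. With tree gadgets all these networks are DAGs.

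After a split in row $t$, there are at least $k$ active agents, each reached by $(4R+t)M$ leaves. Every other agent is reached by at most $(4R+t-1)M$ leaves. So the expected number of selected active agents is at least $(1-5R\eta-o(1))k\ge(1/2-o(1))k$. By Lemma~\ref{lem:gadget}, in some network without a split, at least $Rhq/2-o(1)$ gadget agents are selected in expectation.

In that network the top agents are reached by $8RM$ leaves and the gadget agents by at most $5RM$. So at most $8\eta k/3+o(1)$ gadget agents can be selected in expectation. It follows that $\eta^2\ge3hq/(320k)$. We have $hq=w+2$ for group gadgets and $hq=\Omega(\sqrt k)$ for tree gadgets.
\end{proof}

\section{Locate a Hidden Edge}
An agent who cuts off a source leaves behind a pruned dominator tree. We would like to recognize her from that tree alone. In this section we define a cost with two properties: few nodes of any tree are cheap, and most pruning points along any long path are cheap.

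Let $\lambda=13/12$ and $\psi=23/12$. In a rooted tree, let $n_v$ be the number of descendants of $v$. If $a=v_0,v_1,\dots,v_h=i$ is the path from an ancestor $a$ down to $i$, define the \emph{cost}
\[
\kappa(a,i)=n_i^{\lambda}\prod_{t=1}^{h}\left(1+\Big(\frac{n_{v_{t-1}}-n_{v_t}}{n_{v_t}}\Big)^{\lambda}\right).
\]

\begin{example}
In a path of $m$ nodes, the cost of the last node from the root is $\prod_{t<m}(1+t^{-\lambda})=O(1)$. This node is the obvious place for a missing continuation. In a star with $m$ nodes, no child of the root stands out, and each has cost $1+(m-1)^\lambda$.
\end{example}

The first property follows from an inequality in the style of Kraft's.

\begin{lemma}\label{lem:few}
Let $U$ be a set of nodes that is closed under taking descendants, and let $A,\sigma>0$. At most $4A|U|/\sigma$ nodes $i$ have an ancestor $a\in U$ with $n_a\ge\sigma$ and $\kappa(a,i)\le A$.
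\end{lemma}

\begin{proof}
We first show by induction that $\sum_i1/\kappa(a,i)\le1$, where $i$ ranges over the descendants of $a$. Put $S=1+\sum_c n_c^\lambda$, summing over the children $c$ of $a$. Since $t\mapsto t^\lambda$ is superadditive, $\kappa(a,a)\ge S$, and $\kappa(a,i)\ge\kappa(c,i)S/n_c^\lambda$ for every descendant $i$ of $c$. So the sum is at most $(1+\sum_cn_c^\lambda)/S=1$.

Now let $i$ and $a$ be as in the statement, with $2^t\sigma\le n_a<2^{t+1}\sigma$. Let $a'$ be the highest ancestor of $a$ in $U$ with $n_{a'}<2^{t+1}\sigma$. Consider a step from a parent $v$ to a child $c$ on the path from $a'$ to $a$. Since $n_v-n_c<n_c$, its factor in the cost is at most $n_v/n_c$. These factors multiply to less than $2$, so $\kappa(a',i)\le2A$.

By the first paragraph, each $a'$ accounts for at most $2A$ nodes $i$. For fixed $t$, the possible nodes $a'$ have disjoint subtrees inside $U$, each of size at least $2^t\sigma$. The total is at most $\sum_{t\ge0}2A|U|/(2^t\sigma)=4A|U|/\sigma$.
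\end{proof}

For the second property, think of $d_t$ as the number of nodes that hang off the $t$-th node of a path, counting that node itself. Of these, $o_t$ remain when the tree is pruned at that node.

\begin{lemma}\label{lem:sum}
Let $1\le o_t\le d_t$ for $t=1,\dots,L$. For $t\le j$, put $n_{t,j}=d_t+\dots+d_{j-1}+o_j$ and
\[
\kappa_j=o_j^\lambda\prod_{t=1}^{j-1}\left(1+\Big(\frac{d_t}{n_{t+1,j}}\Big)^\lambda\right).
\]
Then $\sum_{j=1}^L\kappa_j\le30\,n_{1,L}^\psi$.
\end{lemma}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:power}
1+\tfrac73u^\lambda\le(1+u)^\psi\qquad(u\ge0).
\end{equation}
The two sides agree at $0$. Comparing derivatives, it suffices to show $(1+u)^{11}\ge(91/69)^{12}u$. This holds because $(91/69)^{12}<28$, while the AM--GM inequality gives $(1+u)^{11}\ge11^{11}10^{-10}u\ge28u$.

We now use induction on $L$. The case $L=1$ is immediate. For $L\ge2$ and $j\ge2$, let $\kappa_j'$ be $\kappa_j$ without its factor for $t=1$. Put $S_1=0$ and $S_j=(\kappa_2'+\dots+\kappa_j')/30$. The induction hypothesis, applied to the indices $2,\dots,j$, gives $S_j\le n_{2,j}^\psi$. Writing $n=n_{2,L}$, we obtain
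\[
\frac1{30}\sum_{j=2}^L\frac{\kappa_j'}{n_{2,j}^\lambda}
\le\sum_{j=2}^L(S_j-S_{j-1})S_j^{-13/23}
\le\int_0^{S_L}S^{-13/23}\,\mathrm dS\le\frac{23}{10}\,n^{\psi-\lambda}.
\]
Also $\kappa_1\le d_1^\lambda\le d_1^\lambda n^{\psi-\lambda}$. Since $\frac1{30}+\frac{23}{10}=\frac73$, inequality~\eqref{eq:power} yields
\[
\frac1{30}\sum_{j=1}^L\kappa_j\le n^\psi+\frac73d_1^\lambda n^{\psi-\lambda}\le(n+d_1)^\psi=n_{1,L}^\psi.\qedhere
\]
\end{proof}

\section{Select Many Agents}
The mechanism starts from a smooth version of selecting the agents with the largest progeny. It then drops the agents who look like pruning points for many sources. Finally, it gives each agent the most she could get by hiding edges. The last step makes incentive compatibility immediate, and the work lies in showing that the probabilities still sum to at most $k$.

\subsection{The Mechanism}
The parameters are $\eps\in(0,1/20]$, $\rho\in(0,1]$ and $w\ge0$. Put $r=108$ and $K=(1-4\eps)k$. With $g(t)=(\min\{1,\max\{0,t\}\})^r$, define
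\[
F(u)=\rho\,g\Big(\frac{u-1}{\eps}\Big)+(1-\rho)\,g\Big(\frac{u-2-8\eps}{\eps}\Big).
\]
Thus $F$ is continuous and nondecreasing. It equals $0$ up to $1$, equals $\rho$ on $[1+\eps,2+8\eps]$, and equals $1$ from $2+9\eps<3$ on. For $z\in\{1,\frac12,\frac14,\dots\}$, put
\[
m_z=\frac{k}{\rho(z/4)^r},\qquad\delta_z=\frac{\eps^2z}{8r2^r},\qquad\gamma_z=\frac{\rho\eps\delta_z}{24}.
\]
If $|N|\le k$, we select everyone. From now on $|N|>k$.

\begin{framed}
\noindent\textbf{Tip-Dropping Mechanism (TDM)}

\noindent\rule{\linewidth}{0.5pt}

\noindent Steps 1--4 define provisional probabilities $\pi_i(H)$ for any network $H$.
\begin{enumerate}
\item Let $\tau(H)$ be the largest $\tau>0$ with $\sum_bF(p_b(H)/\tau)=K$. Put $u_i=p_i(H)/\tau(H)$.
\item An agent with $u_i>1$ has \emph{grade} $z$ if $z/2<\min\{1,(u_i-1)/\eps\}\le z$. Put $U_z(H)=\{b:u_b\ge1+\eps z/4\}$.
\item An agent $i$ of grade $z$ is an \emph{$s$-tip} if, in the tree $T_s(H)$, she has an ancestor $a\in U_z(H)$ with $n_a\ge m_z^{35/36}$ and $\kappa(a,i)\le m_z^{17/18}$. She is \emph{dropped} if she is an $s$-tip for at least $\gamma_zp_i(H)$ sources $s$.
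\item Put $\pi_i(H)=F(u_i)$ if $w(H)\le w$ and $i$ is not dropped. Otherwise put $\pi_i(H)=0$.
\item Given the network $G$, select each agent $i$ with probability
\[x_i(G)=\max\{\pi_i(H):H\text{ is an $i$-report of }G\}.\]
\end{enumerate}
\end{framed}

The threshold in Step 1 exists because the sum decreases continuously from $|N|$ to $0$. An agent with a grade is called \emph{high} if $u_i>2+8\eps$, and \emph{low} otherwise. High agents have grade $1$. The following facts are immediate from the definitions.

\begin{observation}\label{ob:grade}
An agent $i$ of grade $z$ belongs to $U_z(H)$ and satisfies $\rho(z/2)^r\le F(u_i)\le z^r$. If she is low, then $F(u_i)\le\rho z^r$. Every $b\in U_z(H)$ has $F(u_b)\ge\rho(z/4)^r$, so $|U_z(H)|\le m_z$. In every tree $T_s(H)$, the descendants of a member of $U_z(H)$ are also members.
\end{observation}

We use $\rho=1$ below the threshold. Past the threshold we use a small $\rho$, which spreads the selection thinly over agents who may have only half of the leading progeny. Both cases are covered by the conditions
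\begin{equation}\label{eq:cond}
\rho w\le\eps^5k/C\qquad\text{and}\qquad k\ge C(\rho\eps^3)^{-72},
\end{equation}
where $C$ is a sufficiently large absolute constant. The constants hidden in $O(\cdot)$ in the next two subsections are absolute and do not depend on $C$.

\subsection{Incentive Compatibility}
\begin{theorem}\label{thm:ic}
Under~\eqref{eq:cond}, TDM is an IC $k$-selection mechanism on all networks.
\end{theorem}

To prove this, fix any network $G$, with no assumption on $w(G)$, and write $p_i=p_i(G)$. All chains below are taken in $G$. Choose $\tau^+$ so that the numbers $x_b^+=F(p_b/\tau^+)$ sum to $(1+\eps)K$.

Call $j$ a \emph{gainer} if $x_j(G)>(1+\eps)x_j^+$. For each gainer $j$, fix a $j$-report $H_j$ with $\pi_j(H_j)=x_j(G)$. Since this probability is positive, $w(H_j)\le w$ and $j$ is not dropped in $H_j$. When we say that a gainer $j$ has a grade, is low or high, is a tip, or cuts a source, we refer to $H_j$. A set of gainers is \emph{aligned with $(s,b)$} if they all have the same grade, all cut $s$ from $b$, and none is an $s$-tip. By Observation~\ref{ob:cut}, such a set lies on the chain from $s$ to $b$.

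We first reduce the task of counting gainers to counting aligned gainers.

\begin{lemma}\label{lem:align}
Every gainer $j$ satisfies $\tau^+/4\le p_j<3\tau^+$. Let $J$ be either the set of low gainers of grade $z$, with $\delta=\delta_z$, or the set of high gainers, with $z=1$ and $\delta=\rho\delta_1$. Then $J$ has a subset of size at least $\eps\delta|J|/8$ that is aligned with some pair $(s,b)$.
\end{lemma}

\begin{proof}
If $p_j\ge3\tau^+$, then $x_j^+=1$ and $j$ is not a gainer. Suppose that $p_j<\tau^+/4$. More than $K$ agents $b$ have $p_b>\tau^+$. By Observation~\ref{ob:report}, each of them has $p_b(H_j)>3p_j>3\tau(H_j)$. Each therefore contributes $1$ to the sum in Step 1 for $H_j$, which is a contradiction.

Now let $j\in J$ and $u=p_j/\tau(H_j)$. We claim that $F(u)\le(1+\eps)F(u/(1+\delta))$. If $u>4$, both values of $F$ are $1$. Otherwise the two arguments differ by at most $4\delta$. The slope of $F$ on $[0,u]$ is at most $\rho rz^{r-1}/\eps$ if $j$ is low, and at most $r/\eps$ if $j$ is high. In both cases the two values differ by at most $\frac\eps2\rho(z/2)^r\le\frac\eps2F(u)$, which proves the claim. Since $j$ is a gainer, it follows that $\tau^+>(1+\delta)\tau(H_j)$.

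Say that $j$ \emph{hurts} $b$ if $p_b(H_j)<p_b/(1+\delta)$. If $b$ is not hurt, then $x_b^+\le F(p_b(H_j)/\tau(H_j))$, and these terms sum to at most $K$. So the values $x_b^+$ of the hurt agents sum to at least $\eps K$.

Draw $b$ with probability proportional to $x_b^+$, and then draw $s$ uniformly from $P(b,G)$. Agent $j$ cuts $s$ from $b$ with probability at least $\frac{\eps}{1+\eps}\cdot\frac{\delta}{1+\delta}\ge\eps\delta/4$. Any particular source is drawn with probability at most $1/\tau^+$. As $j$ is not dropped, she is an $s$-tip with probability at most $\gamma_zp_j/\tau^+\le3\gamma_z\le\eps\delta/8$. So with probability at least $\eps\delta/8$ she cuts $s$ from $b$ and is not an $s$-tip. The distribution of $(s,b)$ does not depend on $j$, and the lemma follows by averaging.
\end{proof}

Next we bound the number of aligned gainers whose reports all leave one fixed earlier agent with large progeny. Put $B_z=31\,m_z^{35/36}$.

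\begin{lemma}\label{lem:chain}
Let $J$ be a set of gainers of grade $z$ aligned with $(s,b)$, and let $f$ lie on the chain from $s$ to $b$. At most $B_z$ agents $j\in J$ at or after $f$ satisfy $f\in U_z(H_j)$.
\end{lemma}

\begin{proof}
Call these agents \emph{counted}, and assume that there is one. Number the chain from $f$ onward as $c_1=f,c_2,\dots$, and let $c_L$ be the last counted agent. For $t\le L$, put $d_t=|D_s(c_t,G)|-|D_s(c_{t+1},G)|$. Put $o_t=|D_s(c_t,H_{c_t})|$ if $c_t$ is counted, and $o_t=1$ otherwise.

By Observation~\ref{ob:cut}, we have $1\le o_t\le d_t$. By the same observation, if $c_j$ is counted, then $c_1,\dots,c_j$ is a path in $T_s(H_{c_j})$, and $c_t$ has exactly $n_{t,j}$ descendants in that tree, in the notation of Lemma~\ref{lem:sum}. So the cost $\kappa(f,c_j)$ in that tree is $\kappa_j$. Since $f\in U_z(H_{c_L})$, Observation~\ref{ob:grade} gives $n_{1,L}\le m_z$. Hence $\sum_j\kappa_j\le30\,m_z^{23/12}$.

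A counted agent $c_j$ is not an $s$-tip, so $n_{1,j}<m_z^{35/36}$ or $\kappa_j>m_z^{17/18}$. Since $n_{1,j}\ge j$, the first case occurs at most $m_z^{35/36}$ times. The second occurs at most $30\,m_z^{23/12-17/18}=30\,m_z^{35/36}$ times.
\end{proof}

In a network with cycles, a gainer can also reduce the progeny of the agents before her on the chain. The next lemma shows that if many gainers do this, they form bottlenecks. It is the only step of the proof that uses $w$.

\begin{lemma}\label{lem:low}
An aligned set $J$ of gainers of grade $z$ has size $O\big((B_z+w)/(\eps z)\big)$.
\end{lemma}

\begin{proof}
For a chain agent $c$, let $Q(c)\subseteq P(c,G)$ be the set of agents who can reach $c$ while avoiding all later chain agents. Both $Q(c)$ and $P(c,G)$ grow along the chain. Put $\Delta=\eps z\tau^+/32$, and divide $J$ into \emph{cells} according to the value of $\lfloor(|Q(j)|+p_j)/\Delta\rfloor$. Since $p_j<3\tau^+$, there are $O(1/(\eps z))$ cells. Fix a cell and let $\ell$ be its last member. We show that the cell has at most $2B_z+w$ members.

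\emph{Claim.} Let $f$ precede $j$ in the cell, with $f\notin U_z(H_j)$. Let $v$ be the last chain agent who can reach $f$ in $G$. Then $v$ comes after $\ell$, and every path from $v$ to $f$ contains $j$.

To prove the claim, note that $p_j>(1+\eps z/2)\tau(H_j)$ and $p_f(H_j)<(1+\eps z/4)\tau(H_j)$. Hence $p_j-p_f(H_j)>\eps zp_j/8\ge\Delta$. The set $Y=P(f,G)\setminus P(f,H_j)$ therefore satisfies
\[
|Y|>\Delta-(p_\ell-p_f)>|Q(\ell)|-|Q(f)|.
\]
Paths that avoid $j$ survive in $H_j$, so $Y$ is disjoint from $Q(f)$. Thus some $y\in Y$ lies outside $Q(\ell)$. Take a path from $y$ to $f$, and let $c$ be the first chain agent on it. Then $y\in Q(c)$, so $c$ comes after $\ell$. Since $c$ reaches $f$, the agent $v$ is at or after $c$. It follows that $y$ reaches $v$ while avoiding $j$. If $v$ could reach $f$ while avoiding $j$, then $y$ would belong to $P(f,H_j)$. This proves the claim.

Let $f_1$ be the first member of the cell, and let $J_1$ be the set of members $j$ with $f_1\notin U_z(H_j)$. If $J_1$ is nonempty, let $f_2$ be its first member, and put $J_2=\{j\in J_1:f_2\notin U_z(H_j)\}$; otherwise put $J_2=\emptyset$. By Lemma~\ref{lem:chain}, at most $2B_z$ members of the cell lie outside $J_2$. Suppose that $J_2$ is nonempty. By Observation~\ref{ob:grade}, $f_1\notin J_1$ and $f_2\notin J_2$.

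Apply the claim to $(f_1,f_2)$. It gives an agent $v$ after $\ell$ who reaches $f_1$, and does so only through $f_2$. In particular, $f_1$ and $f_2$ reach each other, so $v$ is also the last chain agent who reaches $f_2$. By the claim for $(f_2,j)$, every $j\in J_2$ lies on all paths from $v$ to $f_2$. She also lies on all paths from $f_2$ to $v$, because she is between them on the chain.

A simple path from $v$ to $f_2$ avoids $f_1$, since otherwise $v$ would reach $f_1$ without passing $f_2$. There is also a path from $f_2$ to $v$ that avoids the earlier chain agent $f_1$. So $f_2$ and $v$ still reach each other in $H_{f_1}$, where all members of $J_2$ are bottlenecks of this pair. Therefore $|J_2|\le w(H_{f_1})\le w$.
\end{proof}

For high gainers we can do without $w$. The reason is that if $j$ can take away more than half of the progeny of $f$, then that part reaches $j$ first, and $f$ cannot take it away from $j$. This is where the ratio $1/2$ comes from.

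\begin{lemma}\label{lem:high}
An aligned set $J$ of high gainers has size $O(B_1/\eps^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:align}, we can divide $J$ into $O(1/\eps)$ cells, in each of which the progeny varies by a factor of at most $1+\eps$. Fix a cell, let $f_0$ be its first member on the chain, and put $p=p_{f_0}$. Every member $j$ has $p\le p_j\le(1+\eps)p$ and $\tau(H_j)<p_j/(2+8\eps)$. So for every agent $a$,
\begin{equation}\label{eq:half}
a\notin U_1(H_j)\quad\Longrightarrow\quad p_a(H_j)<\frac{(1+\eps/4)(1+\eps)}{2+8\eps}\,p\le\Big(\frac12-\eps\Big)p.
\end{equation}
Let $J_1$ be the set of members $j$ with $f_0\notin U_1(H_j)$, and put $h=|J_1|$. Call a pair $(f,j)$ from $J_1$ \emph{reversed} if $f$ precedes $j$ and $f\notin U_1(H_j)$. By Lemma~\ref{lem:chain}, the cell has at most $h+B_1$ members, and there are at least $\binom h2-hB_1$ reversed pairs.

Fix a reversed pair $(f,j)$. By~\eqref{eq:half}, the set $P(f,G)\setminus P(f,H_j)$ has more than $p/2$ agents. A simple path from any of them to $f$ visits $j$ first, so they all belong to $P(j,H_f)$. Using~\eqref{eq:half} again, we get $j\in U_1(H_f)$.

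Also by~\eqref{eq:half}, the set
\[
Y=P(f_0,G)\setminus\big(P(f_0,H_f)\cup P(f,H_j)\big)
\]
has at least $2\eps p$ agents. Let $y\in Y$. Then $f$ cuts $y$ from $f_0$. Since $P(f_0,G)\subseteq P(f,G)$, agent $j$ cuts $y$ from $f$. So both lie on the chain from $y$ to $f_0$, and on this chain $j$ precedes $f$. Moreover, $f$ is a $y$-tip for fewer than $\gamma_1p_f\le\eps p$ sources $y$.

Now count the triples $(f,j,y)$ in which $(f,j)$ is reversed, $y$ lies in the corresponding set $Y$, and $f$ is not a $y$-tip. Each reversed pair gives at least $\eps p$ triples. On the other hand, there are at most $hp$ choices of $(j,y)$. For each choice, the possible agents $f$ are aligned with $(y,f_0)$, come after $j$ on that chain, and satisfy $j\in U_1(H_f)$. By Lemma~\ref{lem:chain}, there are at most $B_1$ of them. Thus $\eps\big(\binom h2-hB_1\big)\le hB_1$, which gives $h=O(B_1/\eps)$.
\end{proof}

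\begin{proof}[Proof of Theorem~\ref{thm:ic}]
If $H$ is an $i$-report of $G$, then every $i$-report of $H$ is an $i$-report of $G$. So Step 5 gives $x_i(G)\ge x_i(H)$. Clearly $x_i(G)\in[0,1]$, and it remains to bound $\sum_ix_i(G)$.

The agents who are not gainers receive at most $(1+\eps)^2K\le(1-2\eps)k$ in total. By Lemmas~\ref{lem:align} and~\ref{lem:low}, there are $O\big((B_z+w)/(\eps^4z^2)\big)$ low gainers of grade $z$, and each receives at most $\rho z^{108}$. By Lemmas~\ref{lem:align} and~\ref{lem:high}, there are $O\big(B_1/(\rho\eps^5)\big)$ high gainers. Since $B_z=O(k^{35/36}\rho^{-1}z^{-105})$, the sum over the grades converges, and all gainers together receive
\[
O\left(\frac{\rho w}{\eps^4}+\frac{k^{35/36}}{\rho^2\eps^5}\right).
\]
By~\eqref{eq:cond}, this is $O(C^{-1}+C^{-1/36})\,\eps k$, which is at most $2\eps k$ for large $C$.
\end{proof}

\subsection{Approximation Ratio}
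\begin{theorem}\label{thm:ratio}
Under~\eqref{eq:cond}, TDM is $(1/2-5\eps)$-optimal on the networks with $w(G)\le w$. If $\rho=1$, it is $(1-6\eps)$-optimal on these networks.
\end{theorem}

\begin{proof}
Let $w(G)\le w$, and apply Steps 1--4 to $G$ itself. Put $\tau=\tau(G)$ and $V=\sum_ip_iF(u_i)$. We first show that the dropped agents account for little of $V$.

By Lemma~\ref{lem:few}, the number of $s$-tips of grade $z$ is at most $4m_z^{-1/36}$ times the number of members of $U_z(G)$ reachable from $s$. Summed over all $s$, the latter numbers give $\sum_{b\in U_z(G)}p_b$, which is at most $V/(\rho(z/4)^r)$ by Observation~\ref{ob:grade}. A dropped agent $i$ of grade $z$ is a tip for at least $\gamma_zp_i$ sources and has $F(u_i)\le z^r$. So the dropped agents of grade $z$ contribute at most
\[
\frac{z^r}{\gamma_z}\cdot4m_z^{-1/36}\cdot\frac{V}{\rho(z/4)^r}=O\left(\frac{z^2\,V}{k^{1/36}\rho^2\eps^3}\right)
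\]
to $V$, where we used $m_z\ge kz^{-108}$. By~\eqref{eq:cond}, the sum over all grades is at most $\eps V$. Since $x_i(G)\ge\pi_i(G)$, the expected total progeny of the selection is at least $(1-\eps)V$.

Let $\theta=1+\eps$ if $\rho=1$, and $\theta=2+9\eps$ otherwise. Put $W=\sum_i\max\{0,p_i-\theta\tau\}$, so that $\OPT(G)\le k\theta\tau+W$. Every agent with $F(u_i)>0$ has $p_i>\tau$, and every agent with $p_i\ge\theta\tau$ has $F(u_i)=1$. Hence
\[
V\ge K\tau+W\ge\frac{1-4\eps}{\theta}\,\OPT(G).
\]
The ratio is therefore at least $(1-5\eps)/\theta$. This is at least $1-6\eps$ when $\theta=1+\eps$, and at least $1/2-5\eps$ when $\theta=2+9\eps$.
\end{proof}

Combining the mechanism with the upper bounds gives the threshold.

\begin{theorem}\label{thm:main}
For $0\le w\le k$,
\[
\Omega\big((w/k)^{1/2}+k^{-1/4}\big)\le1-\alpha(k,w)\le O\big((w/k)^{1/5}+k^{-1/216}\big).
\]
For $k\le w\le k^{1.01}$,
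\[
\frac12-O\big(k^{-1/2500}\big)\le\alpha(k,w)\le\frac12+\frac{k}{2(w+2)}.
\]
In particular, let $k\to\infty$ and $w=w(k)$. Then $\alpha(k,w)\to1$ if and only if $w=o(k)$, and $\alpha(k,w)\to1/2$ if $w/k\to\infty$ and $w\le k^{1.01}$. All these statements also hold for the class of networks whose strongly connected components have diameter at most $w+1$.
\end{theorem}

\begin{proof}
The upper bounds on $\alpha(k,w)$ are Theorems~\ref{thm:half} and~\ref{thm:loss}.

For $w\le k$, take $\rho=1$ and $\eps=\max\{(Cw/k)^{1/5},(C/k)^{1/216}\}$. If $\eps>1/20$, the claimed bound is trivial. Otherwise~\eqref{eq:cond} holds, and Theorems~\ref{thm:ic} and~\ref{thm:ratio} give $\alpha(k,w)\ge1-6\eps$.

For $k\le w\le k^{1.01}$, take $\eps=k^{-1/2500}$ and $\rho=\eps^5k/(Cw)$. Then
\[
(\rho\eps^3)^{-72}=(Cw/k)^{72}\eps^{-576}=O(k^{0.96}).
\]
So for large $k$ we have $\eps\le1/20$ and~\eqref{eq:cond} holds, and the same theorems give $\alpha(k,w)\ge1/2-5\eps$.

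The limits follow from these bounds, since $\alpha(k,w)$ is nonincreasing in $w$. Finally, the class defined by the diameter is contained in $\{G:w(G)\le w\}$, and it contains every network used in the proofs of Theorems~\ref{thm:half} and~\ref{thm:loss}.
\end{proof}

\section{Discussion}
When agents can only hide edges and many of them are to be selected, cycles as such do not prevent nearly optimal selection. The obstacle is a long sequence of two-way bottlenecks. The optimal ratio stays close to $1$ while this sequence is much shorter than $k$, and it falls to $1/2$ as the length passes $k$.

The main question we leave open is whether $1/2-o(1)$ can be achieved on all networks. We have proved this only for bottleneck numbers up to $k^{1.01}$. The bound on high gainers does not involve $w$, so the restriction comes from the low gainers. They force $\rho$ to be of order at most $k/w$, while~\eqref{eq:cond} keeps $\rho$ above a small negative power of $k$.

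A second question is the exact rate of convergence. We have not optimized the exponents of the mechanism. For DAGs, progress seems to require a better trade-off between Lemmas~\ref{lem:few} and~\ref{lem:sum}, or a gadget that conceals its pruning point better than a uniformly random tree does.

Finally, Step 5 examines all subsets of an agent's out-edges, and the mechanism is randomized. We do not know whether the same threshold can be reached in polynomial time, or by a deterministic mechanism.

\end{document}
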